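# Interpolation and the Prewar-Postwar Shock-Persistence Debate: Spurious Mean Reversion and a Sharp Bound near the Random Walk

Claude

*Autonomous unpublished manuscript*

Linear interpolation raises Cochrane's variance ratio in the usual models of output, which suggests that it cannot explain the low shock persistence of prewar data. We show that autoregressions and unit root tests can be biased in the opposite direction. One factor governs the bias. It shifts the limit distributions of the tests and, on periodic benchmark calendars, multiplies the fitted speed of mean reversion as the true root approaches one. For a random walk or a nearly integrated AR(1) process, we find this factor exactly, at every lag length and on every calendar with a limiting distribution of gaps. It is always below 2. If no gap exceeds $s$ periods, it is at most $2-1/s$, and this bound is attained. For equally spaced benchmarks, we give an exact formula for general difference-stationary series. For periodic calendars and invertible linear processes with four moments, we prove that the augmented Dickey-Fuller test recovers its usual limit under slowly growing lags, although the interpolated spectrum may have zeros.

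> "The construction of most comprehensive economic time series involves the estimation of some components for some dates by interpolation between values ('benchmarks') for earlier and later dates."
>
> **Milton Friedman (1962, p. 1)**

## 1. Introduction

U.S. output appears to have returned to its trend more readily in the prewar period than in the postwar period (Stock and Watson 1986, Campbell and Mankiw 1987, DeLong and Summers 1988). The early figures, however, were constructed from infrequent benchmarks (Romer 1989). Stock and Watson (1986), Jaeger (1990), Cheung and Chinn (1997), and Murray and Nelson (2000) have therefore asked whether interpolation distorts the evidence.

Dezhbakhsh and Levy (2026) give an analytical answer. For five low-order processes with equally spaced benchmarks, they find that linear interpolation lowers volatility and raises Cochrane's (1988) variance ratio. They infer that interpolation has probably concealed part of the prewar-postwar difference.

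Much of the evidence in this debate, however, comes from fitted autoregressions and unit root tests. We determine what interpolation does to that evidence, allowing any lag length and irregularly spaced benchmarks. The effect is summarized by a factor $\kappa_p$, where $p$ is the number of lagged differences. A value above one means spurious mean reversion.

We obtain four results. First, for equally spaced benchmarks and a general difference-stationary process, we express $\kappa_p$ exactly through autoregressions fitted to the benchmarks alone. Interpolation multiplies the benchmark value by a sawtooth function of $p$, which passes from above one to below one in every block of lags.

Second, and this is our main result, for a random walk we find $\kappa_p$ on every calendar with a limiting distribution of gaps. We prove that $\kappa_p<2$, and that
$$\kappa_p\le 2-\frac1s$$
if no gap exceeds $s$. Equally spaced benchmarks and one lagged difference attain the bound.

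Third, the sign and size of the bias depend on how the record was made. For a random walk, observations missing at random always give $\kappa_p\le1$, whereas cubic splines make $\kappa_1$ grow without bound with the gap.

Fourth, $\kappa_p$ is the only nuisance parameter in the limits of the usual unit root statistics with fixed lags. On periodic calendars, with invertible linear errors having four moments, the distortion disappears when the lag length grows slowly, even if it is chosen from the data.

The sign reversal has a simple source. With decennial interpolation of a random walk, the autocorrelations of growth are $0.9,0.8,\dots,0$, and their two-sided sum is 10. A regression with one lagged difference continues the first of them geometrically, which gives a sum of 19. It thus expects the level to wander more than it does, and it attributes the shortfall to mean reversion. The harder task is to show that no calendar and no lag length can push this ratio to 2.

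Section 2 reviews related work, and section 3 sets up the framework. Sections 4 and 5 treat regular and irregular calendars, and section 6 treats unit root tests. Section 7 returns to the historical debate, and section 8 concludes. Proofs are in the appendices.

## 2. Interpolation and Unit Root Inference

One line of research studies the moments of interpolated data. Dezhbakhsh and Levy (1994) show that these moments are periodic. Jaeger (1990) and Dezhbakhsh and Levy (2022) obtain lower persistence when a moving average term is added to the interpolated values. Our reversal needs no added term.

A second line, closer to this paper, studies tests. Ryan and Giles (1998) show that linear interpolation changes the Dickey-Fuller limit by an adjustment factor, and they also examine augmented tests. Ghysels and Miller (2014) find substantial size distortions in cointegration tests and propose corrections. Galbraith and Zinde-Walsh (1999) analyze augmented tests with moving average errors. Del Barrio Castro and Osborn (2006) do so for noninvertible moving averages, where the distortion can take either sign. A noninvertible MA(1) with a positive coefficient has the same autocorrelations as our random walk with $s=2$.

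The existence of size distortions is therefore known. To our knowledge, the exact formulas in Theorems 1 and 2 and the bound over all calendars and lags are new. Theorem 4 is not covered by the theory of Said and Dickey (1984) and Chang and Park (2002), which requires a spectral density bounded away from zero.

We borrow Burg's (1972) relation between autoregressive and minimum-variance spectral estimates, and Baxter's (1962, 1963) results on finite predictors. Theorem 2 is also related to Hájek's (1956) work on estimating the mean of a process with convex autocovariances. We obtain the optimal weights for that problem from the reflected random walk of Lindley (1952).

## 3. Framework for Analyzing Fitted Autoregressions

Let the true series be

(1) $\quad y_t=\alpha y_{t-1}+e_t,\qquad e_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad \varepsilon_t\sim\text{i.i.d.}(0,1),$

where $\sum_j j|\psi_j|<\infty$ and the long-run variance $\omega^2=(\sum_j\psi_j)^2$ is positive. The *white noise case* is $e_t=\varepsilon_t$. It gives a random walk when $\alpha=1$.

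A *calendar* is a sequence of benchmark dates $0=t_0<t_1<\cdots$, with segments $(t_{j-1},t_j]$ and gaps $t_j-t_{j-1}$. The linearly interpolated series $x_t$ equals $y_t$ at the benchmarks, and its growth is

(2) $\quad u_t=x_t-x_{t-1}=\dfrac{y_{t_j}-y_{t_{j-1}}}{t_j-t_{j-1}},\qquad t_{j-1}<t\le t_j.$

A calendar is *regular* if all gaps are equal, and *periodic* if the sequence of gaps repeats. It is *admissible* if the fraction of dates $t\le T$ in segments of length $\ell$ converges to some $\pi_\ell$, with $\sum_\ell\pi_\ell=1$. We write $s=\sup\{\ell:\pi_\ell>0\}$, which may be infinite.

Because the moments of $u_t$ vary with the date, we average them over time. At $\alpha=1$, let
$$c_h=\lim_{T\to\infty}\frac1T\sum_t E\,u_tu_{t-h},\qquad \Gamma_p=(c_{i-j})_{0\le i,j\le p}.$$
These limits exist on periodic calendars and, in the white noise case, on all admissible calendars. The matrices $\Gamma_p$ are positive definite (Appendix A-I).

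Let $a=(1,a_1,\dots,a_p)'$ minimize $a'\Gamma_pa$, and call the minimum $\sigma_p^2$. Then $a(z)=\sum_ja_jz^j$ is the best AR($p$) filter for growth, and it has no zeros in $|z|\le1$ (Brockwell and Davis 1991). The long-run variance that it implies, and the *distortion factor*, are

(3) $\quad \omega_p^2=\dfrac{\sigma_p^2}{a(1)^2},\qquad \kappa_p=\dfrac{\omega_p^2}{\omega^2}.$

Without interpolation, $\kappa_p=1$ whenever $e_t$ is an autoregression of order at most $p$.

The economic meaning of $\kappa_p$ comes from the augmented Dickey-Fuller (ADF) regression

(4) $\quad u_t=b\,x_{t-1}+\sum_{j=1}^p\phi_ju_{t-j}+\text{error},$

which is an AR($p+1$) in levels.

**Proposition 1.** *Let the calendar be periodic, and let $y_t$ be the stationary solution of (1) with $|\alpha|<1$. Let $\lambda(\alpha)$ be the largest autoregressive root of (4), fitted to the time-averaged population moments. Then*
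$$\lim_{\alpha\uparrow1}\frac{1-\lambda(\alpha)}{1-\alpha}=\kappa_p.$$

The proof is in Appendix A-II. Near a unit root, the half-life implied by the largest fitted root is thus the true half-life divided by $\kappa_p$.

We also use

(5) $\quad v_p=\min\{w'\Gamma_pw:\ w_0+\dots+w_p=1\},$

the variance of the best linear unbiased estimator of mean growth from $p+1$ observations.

## 4. Effect of Interpolation on Mean Reversion with Regular Benchmarks

### 4.1. General Difference-Stationary Series

Let all gaps equal $s\ge2$. Let $C_i$ be the autocovariances of the benchmark growth $y_{js}-y_{(j-1)s}$. Write $\bar\omega_m^2$ and $\bar v_m$ for the quantities in (3) and (5) computed from $C$, and put $\rho_m=\bar v_{m+1}/\bar v_m$, which lies in $(0,1)$.

**Theorem 1.** *Let the growth of $y_t$ be any zero-mean covariance-stationary sequence for which the Toeplitz matrices of $C$ are positive definite. If $p=ms+r$ with $m\ge0$ and $1\le r\le s$, then*

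(6) $\quad \omega_p^2=\dfrac{\bar\omega_{m+1}^2}{s}\,R_{m,r},\qquad R_{m,r}=\dfrac1{\rho_m}\left[1-(1-\rho_m)\dfrac{r-1}{s}\right]\left[1-(1-\rho_m)\dfrac rs\right].$

*The factor $R_{m,r}$ is strictly decreasing in $r$, satisfies $R_{m,1}>1>R_{m,s}$, and has harmonic mean one over $r=1,\dots,s$.*

The term $\bar\omega_{m+1}^2/s$ is the long-run variance per period implied by the benchmarks alone. The factor $R_{m,r}$ is therefore due entirely to the filled-in values.

Let $V_y(k)=\operatorname{var}(y_t-y_{t-k})/[k\operatorname{var}(y_t-y_{t-1})]$ be the variance ratio of the true series. Under (1) with $\alpha=1$, we also obtain

(7) $\quad \kappa_1\ \ge\ \dfrac{2V_y(2s)-V_y(s)/s}{V_y(\infty)}.$

If the true variance ratio is near its limit at horizons $s$ and $2s$, the right side is near $2-1/s$. The reversal is thus not special to the random walk. Appendix A-III proves (6) and (7).

### 4.2. Random Walk

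Here $\bar v_m=s/(m+1)$ and $\bar\omega_m^2=s$. Hence $\kappa_0=1/s$ and

(8) $\quad \kappa_{ms+r}=\dfrac{\left(m+2-\frac{r-1}s\right)\left(m+2-\frac rs\right)}{(m+1)(m+2)}.$

**Table 1. Distortion Factor $\kappa_p$ for an Interpolated Random Walk**

| $p$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| $s=4$ | 0.25 | 1.75 | 1.31 | 0.94 | 0.63 | 1.38 | 1.15 | 0.75 | 1.09 | 0.95 |
| $s=10$ | 0.10 | 1.90 | 1.71 | 1.53 | 1.36 | 1.20 | 1.05 | 0.78 | 0.55 | 1.45 |

With no lagged differences, the series looks more persistent than it is, in agreement with the variance ratio. With decennial benchmarks and one to six lagged differences, it looks less persistent.

## 5. Effect of Interpolation on Mean Reversion with Irregular Benchmarks

### 5.1. Exact Formula and Sharp Bound

In the white noise case, an admissible calendar gives

(9) $\quad c_h=\sum_{\ell\ge1}J_\ell\,(\ell-|h|)_+,\qquad J_\ell=\dfrac{\pi_\ell}{\ell^2},\qquad J=\sum_\ell J_\ell.$

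If $\pi_1<1$, then $c_0<1$, $c_1>0$, and all $c_h\ge0$. Volatility falls, and the variance ratio exceeds one at every horizon $k\ge2$. For the random walk, the conclusions of Dezhbakhsh and Levy (2026) on these two statistics therefore hold on all such calendars.

To find $\kappa_p$, we introduce an auxiliary random walk whose steps are the gaps of the calendar. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., with $\Pr(\xi=\ell)=\Pr(\xi=-\ell)=J_\ell/(2J)$. For $p\ge1$, define

(10) $\quad Y_0=0,\quad Y_{k+1}=(Y_k+\xi_{k+1})_+,\quad \tau=\min\{k:Y_k\ge p\},\quad d=E\,Y_\tau.$

**Theorem 2.** *In the white noise case, for every admissible calendar and every $p\ge1$,*

(11) $\quad \kappa_p=\dfrac{(2d-p)(2d-p+1)}{E\xi^2\;E\tau}\ <\ 2.$

*If $2\le s<\infty$, then*

(12) $\quad \kappa_p\le2-\dfrac1s,$

*with equality if and only if $p=1$ and $\pi_s=1$. Moreover, for finite $s$,*

(13) $\quad 1-\dfrac{2(s-1)}p\ \le\ \kappa_p\ \le\ \left(1+\dfrac{s-1}p\right)^2.$

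Appendix B-I derives the formula, and Appendix B-II proves the inequalities.

For $p=1$, let $\ell_A=1/c_0$ and $\ell_H=c_0/J$ be the arithmetic and harmonic means of the gaps. Since $\kappa_1=2c_0^2/J-c_0$, we have

(14) $\quad \kappa_1=\dfrac{2\ell_H-1}{\ell_A}.$

Long gaps of similar length thus produce spurious mean reversion, while very unequal gaps produce spurious persistence.

Theorem 2 also applies outside interpolation. Every summable autocovariance sequence that is convex on $h\ge0$ is proportional to one of the form (9), with $J_\ell$ proportional to its second differences. For such a process, no population autoregression of any order can overstate the long-run variance by a factor of two or more.

### 5.2. Observations Missing at Random

**Proposition 2.** *In the white noise case, suppose that each date is missing with probability $q\in(0,1)$, independently of the other dates and of $y$. Then the calendar is almost surely admissible, and $\kappa_0\le\kappa_1\le\kappa_2\le\dots\le1$.*

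Thus, with one observation in ten, a regular census gives $\kappa_1=1.9$, while random survival of the records gives $\kappa_p\le1$ at every lag. The proof is in Appendix B-III.

### 5.3. Serially Correlated Growth

When the gaps are long, the short-run dynamics of the true series cease to matter. Appendix B-IV proves this uniformly in the lag length.

**Proposition 3.** *Fix a periodic calendar and multiply all its dates by an integer $g$. Let $\kappa_p(g)$ be the distortion factor for the process (1), and let $\kappa_p^0(g)$ be the factor in the white noise case. Then*
$$\lim_{g\to\infty}\ \sup_{p\ge0}\left|\frac{\kappa_p(g)}{\kappa_p^0(g)}-1\right|=0.$$
*In particular, $\limsup_{g\to\infty}\sup_p\kappa_p(g)\le2$.*

### 5.4. Other Interpolation Methods

In interpolation by a related series (Friedman 1962), the compiler adds to the linear interpolation of $y$ the deviation of an indicator $y^*$ from its own linear interpolation. Let $\eta_t=y_t^*-y_{t-1}^*$. Suppose that the pairs $(\varepsilon_t,\eta_t)$ are i.i.d. with mean zero, $\operatorname{var}\eta_t=\theta^2$, and any correlation. The case $\theta>1$ corresponds to an excessively volatile indicator, the concern raised by Romer (1989).

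**Proposition 4.** *Consider the white noise case, and define $c_h$ and $\kappa_p$ from the growth of the constructed series.*

*(a) Under interpolation by a related series on an admissible calendar, $\kappa_p<2$ for all $p$ if $\theta\le1$. If $\theta>1$, then $1\le\kappa_p\le c_0$ for all $p$.*

*(b) Under cubic spline interpolation on the doubly infinite regular calendar with gap $s\ge2$, we have $\kappa_1\ge0.9s-1/s$.*

Here $c_0$ is the ratio of measured to true growth variance. In the setting of (a), a distortion of two or more therefore requires that this variance be overstated at least twofold. Part (b) shows that a smoother method can be far worse than the linear one. The proofs are in Appendix B-V.

## 6. Effect of Interpolation on Unit Root Tests

### 6.1. Fixed Lag Length

Estimate (4) by least squares, with a constant or with a constant and a trend. Let $t_p$ be the $t$-ratio of $\hat b$, let $\hat\sigma^2$ be the residual variance, and put $\hat\Phi=1-\sum_j\hat\phi_j$. Let $\tilde x_t$ be the demeaned or detrended series. We consider $t_p$, the coefficient statistic $T\hat b/\hat\Phi$, and the modified Sargan-Bhargava statistic (see Perron and Ng 1996),
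$$\mathrm{MSB}^2=\frac{T^{-2}\sum_t\tilde x_{t-1}^2}{\hat\sigma^2/\hat\Phi^2}.$$

Let $y_0=0$ and $\alpha=1-\nu/T$ with fixed $\nu\ge0$. Let $W$ be the standard Ornstein-Uhlenbeck process with mean reversion $\nu$ and $W(0)=0$, which is Brownian motion when $\nu=0$. For its demeaned or detrended version $\tilde W$, put
$$A=\tilde W(1)^2-\tilde W(0)^2,\qquad B=\int_0^1\tilde W(r)^2\,dr.$$

**Theorem 3.** *Fix $p\ge0$. Assume either (i) the white noise case, an admissible calendar, and interpolation that is linear or by a related series as in section 5.4, or (ii) the process (1), a periodic calendar, and linear interpolation. Then, as $T\to\infty$,*

(15) $\quad \dfrac{T\hat b}{\hat\Phi}\Rightarrow\dfrac{A-\kappa_p}{2B},\qquad t_p\Rightarrow\dfrac{A-\kappa_p}{2\sqrt{\kappa_pB}},\qquad \mathrm{MSB}^2\Rightarrow\dfrac B{\kappa_p}.$

The tabulated null distributions correspond to $\nu=0$ and $\kappa_p=1$, and all three tests reject for small values. The first and third limits decrease in $\kappa_p$ along every path. Those two tests therefore over-reject when $\kappa_p>1$ and under-reject when $\kappa_p<1$. For a linearly interpolated random walk with gaps at most $s$, Theorem 2 identifies their worst case: a regular calendar and one lag.

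To gauge the magnitude, take a random walk, a constant, $s=10$, and $p=1$. Then $B$ has the Cramér-von Mises distribution $F$ tabulated by Anderson and Darling (1952), whose 5 percent point is $0.0366$. The nominal 5 percent MSB test has limiting size
$$F(1.9\times0.0366)\approx0.245.$$
For the $t$-test, time reversal shows that $(A,B)$ and $(-A,B)$ have the same law. Restricting attention to $A\le0$, the limiting size at the critical value $-2.86$ is at least $\frac12F\big(1.9/(4\times2.86^2)\big)$, which exceeds $0.08$.

### 6.2. Growing and Data-Dependent Lag Length

On a regular calendar, the time-averaged spectrum of $u_t$ vanishes at the frequencies $2\pi j/s$, $0<j<s$. Nevertheless, enough lags restore the test.

**Theorem 4.** *Let $\alpha=1$, $E\varepsilon_t^4<\infty$, and $\sum_j\psi_jz^j\ne0$ for $|z|=1$. Let the calendar be periodic and the interpolation linear. Then $\kappa_p\to1$ as $p\to\infty$. Let $P=o(T^{1/4})$, and estimate all regressions over $t=P+1,\dots,T$. There are variables $(A_T,B_T)\Rightarrow(A,B)$ such that*
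$$\max_{p\le P}\left|t_p-\frac{A_T-\kappa_p}{2\sqrt{\kappa_pB_T}}\right|\to0\quad\text{in probability}.$$
*Hence $t_{\hat p}$ has the usual Dickey-Fuller limit for every data-dependent $\hat p\le P$ that tends to infinity in probability.*

Theorems 3 and 4 are proved in Appendix C.

## 7. Implications for the Prewar vs. Postwar Shock Persistence Debate

Whether interpolation raises measured persistence depends on the measure. A decennially interpolated random walk has a variance ratio of 6.7 at ten years (Dezhbakhsh and Levy 2026). In large samples, the same series leads the MSB test above to reject the unit root about five times too often. Near the random walk, an AR(2) in levels reports a half-life of about 53 percent of the true one. A rise in the variance ratio therefore does not show that autoregressive evidence of trend reversion is conservative.

The historical spacing is of the unfavorable kind. The manufacturing censuses from 1869 to 1914 have three gaps of ten years and three of five. For a calendar with these proportions, (14) gives $\kappa_1\approx1.64$. If half of the years in a record are instead observed annually and half decennially, then $\kappa_1\approx0.65$. Adding accurate data to a sample can thus reverse the sign of the bias.

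Our results also limit what can be blamed on linear interpolation. In the white noise case near a unit root, it can never double the fitted speed of mean reversion. A larger difference between two periods must come from sampling error, from other features of the data construction, or from the economy itself.

## 8. Concluding Remarks

Linear interpolation can create evidence against a unit root while lowering volatility and raising the variance ratio. Near a random walk, we have computed the distortion for every admissible calendar and lag length, and we have shown that its least upper bound is two.

Three caveats apply. The results on tests require many segments, and the prewar record has few. The bound of two is proved for white noise errors, and for serially correlated errors only in the limit of long gaps on periodic calendars. Finally, actual prewar series combine several methods of construction, so we do not claim that any particular published rejection is spurious.

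## Appendix A. Basic Identities and Derivations for Regular Calendars

### A-I. Autocovariances and Two Identities

In the white noise case, $Eu_tu_{t-h}$ equals $1/\ell$ if both dates lie in one segment of length $\ell$, and it is zero if they lie in different segments. Segments of length $\ell$ occur at rate $\pi_\ell/\ell$, and each contains $(\ell-|h|)_+$ such pairs. Segments longer than $L$ contribute at most their share of the dates, which vanishes in the limit as $L\to\infty$. This proves (9), and hence $\sum_hc_h=1$.

For $w=(w_0,\dots,w_p)'$, extended by zeros, let $S_k=\sum_{j\le k}w_j$. By (9),
$$w'\Gamma_pw=\sum_\ell J_\ell\sum_k(S_k-S_{k-\ell})^2.$$
Fix $\ell$ with $J_\ell>0$. For $0\le k\le p$, $S_k$ is a sum of at most $p+1$ of these differences. Therefore

(A1) $\quad \max_kS_k^2\le(p+1)\,w'\Gamma_pw/J_\ell.$

In particular, $\Gamma_p$ is positive definite. The same follows for the process (1) on a periodic calendar, because no nontrivial finite linear combination of the $e_t$ has zero variance.

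For any positive definite sequence $c$, define $G$ on the integers by $G(0)=-c_0/2$ and $G(k+1)-G(k)=c_k$. Note that $G(1-k)=-G(k)$.

**Lemma A1.** *We have*
$$\frac1{v_p}=\sum_{n=0}^p\frac1{\omega_n^2},\qquad\qquad\sum_{j=0}^pa_jG(j)=-\frac{a(1)\,\omega_p^2}2.$$

**Proof:** The first identity is Burg's (1972). The successive prediction errors of a stationary sequence are uncorrelated, with variances $\sigma_n^2$. Hence $\Gamma_p^{-1}=\sum_{n\le p}a^{(n)}a^{(n)\prime}/\sigma_n^2$, where $a^{(n)}$ is the order-$n$ filter, reversed and padded with zeros. Now use $1/v_p=\mathbf 1'\Gamma_p^{-1}\mathbf 1$.

For the second identity, put $L(i)=\sum_ja_jG(j-i)$. The normal equations give $L(i-1)-L(i)=\sum_ja_jc_{j-i}=0$ for $1\le i\le p$. Since $G(k)+G(-k)=-c_k$,
$$a(1)L(0)=\sum_{i,j}a_ia_jG(j-i)=-\tfrac12\sum_{i,j}a_ia_jc_{j-i}=-\tfrac12\sigma_p^2.\qquad\textbf{Q.E.D.}$$

It follows that $v_p$ is strictly decreasing and, for $p\ge1$,

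(A2) $\quad \omega_p^2=\dfrac{v_{p-1}v_p}{v_{p-1}-v_p}.$

### A-II. The Largest Root (Proposition 1)

Extend the calendar periodically and draw its phase uniformly. Then $x_t$ is stationary, and its moments are the time-averaged moments. The spectral density of $e_t$ is continuous, so $(1-\alpha)\operatorname{var}y_t\to\omega^2/2$ as $\alpha\uparrow1$.

Hence $y_t-y_{t-1}=e_t-(1-\alpha)y_{t-1}$ tends to $e_t$ in mean square, and the autocovariances of $u_t$ tend to $c_h$. Also, $\operatorname{var}(x_t-y_t)$ stays bounded, so $(1-\alpha)\operatorname{var}x_t\to\omega^2/2$.

Stationarity gives $\operatorname{cov}(x_{t-1},u_t)=-\frac12\operatorname{var}u_t$ and
$$\operatorname{cov}(x_{t-1},u_{t-j-1})-\operatorname{cov}(x_{t-1},u_{t-j})=\operatorname{cov}(u_t,u_{t-j}).$$
Thus $\operatorname{cov}(x_{t-1},u_{t-j})\to G(j)$. Partialling out the lagged differences and using Lemma A1,
$$b=\frac{\sum_ja_jG(j)+o(1)}{\operatorname{var}x_t-O(1)}\sim-a(1)\,\kappa_p\,(1-\alpha),\qquad\phi_j\to-a_j.$$

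The fitted polynomial $(1-z)(1-\sum_j\phi_jz^j)-bz$ tends to $(1-z)a(z)$. Its zero of smallest modulus, $1/\lambda$, is therefore eventually real and simple, and it tends to one. Evaluating the polynomial there gives $1-1/\lambda\sim b/a(1)$, so $1-\lambda\sim\kappa_p(1-\alpha)$. **Q.E.D.**

### A-III. The Sawtooth Formula (Theorem 1)

Two dates that are $is+r$ periods apart lie $i+1$ segments apart for a fraction $r/s$ of the phases, and $i$ segments apart otherwise. Hence

(A3) $\quad c_{is+r}=s^{-2}\left[\left(1-\dfrac rs\right)C_i+\dfrac rsC_{i+1}\right],\qquad0\le r\le s.$

The proof of (6) uses only (A3). Let $U_t$ and $X_j$ be stationary sequences with autocovariances $c$ and $C$, and let $\Delta$ denote a first difference. Then $v_p$ is the residual variance from projecting $U_0$ on $\Delta U_1,\dots,\Delta U_p$. Similarly, $\bar v_n$ is the residual variance from projecting $X_0$ on $\Delta X_1,\dots,\Delta X_n$.

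By (A3), $c$ is linear between multiples of $s$. Therefore $\Delta U_t$ and $\Delta U_{t'}$ are uncorrelated unless $s$ divides $t-t'$. For $1\le k\le s$ and $i,j\ge1$, (A3) also gives
$$\operatorname{cov}(\Delta U_{k+(i-1)s},\Delta U_{k+(j-1)s})=s^{-3}\operatorname{cov}(\Delta X_i,\Delta X_j),$$
$$\operatorname{cov}(U_0,\Delta U_{k+(i-1)s})=s^{-3}\operatorname{cov}(X_0,\Delta X_i).$$

The regressors thus split into $s$ orthogonal groups, and a group with $n$ members explains the variance $s^{-3}(C_0-\bar v_n)$. For $p=ms+r$, there are $r$ groups with $m+1$ members and $s-r$ groups with $m$ members. Since $c_0=C_0/s^2$,
$$v_{ms+r}=s^{-2}\left[\left(1-\frac rs\right)\bar v_m+\frac rs\,\bar v_{m+1}\right],\qquad0\le r\le s.$$

Applying (A2) to both $c$ and $C$ gives (6). The monotonicity of $R_{m,r}$ and the two endpoint inequalities follow from $0<\rho_m<1$. By Lemma A1,
$$\sum_{r=1}^s\frac1{\omega_{ms+r}^2}=\frac1{v_{(m+1)s}}-\frac1{v_{ms}}=\frac{s^2}{\bar\omega_{m+1}^2},$$
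which is the statement about the harmonic mean.

Finally, since $C_0^2\ge(C_0+C_1)(C_0-C_1)$,
$$\omega_1^2=\frac{2c_0^2}{c_0-c_1}-c_0=\frac{2C_0^2}{s(C_0-C_1)}-\frac{C_0}{s^2}\ \ge\ \frac{2(C_0+C_1)}s-\frac{C_0}{s^2}.$$
Here $C_0=\operatorname{var}(y_s-y_0)$, $2(C_0+C_1)=\operatorname{var}(y_{2s}-y_0)$, and $\omega^2=V_y(\infty)\operatorname{var}e_t$. This proves (7). **Q.E.D.**

## Appendix B. Derivations for Irregular Calendars

### B-I. The Exact Formula in Theorem 2

Any run of $p$ positive steps forces $Y_k\ge p$, so $E\tau<\infty$. Also, $E\xi^2=1/J<\infty$. These two facts justify taking expectations of the stopped sums below. Write $D=Y_\tau$, and let
$$\mu(i)=E\sum_{k<\tau}\mathbf 1\{Y_k=i\}.$$
This measure is supported on $\{0,\dots,p-1\}$ and has total mass $E\tau$.

**Lemma B1.** *For $n=p-1$ and $n=p$, we have $v_n=J(2d-n)/E\tau$.*

**Proof:** Since $(h+\ell)_++(h-\ell)_+-2h_+=(\ell-|h|)_+$, equation (9) gives
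$$E(h+\xi)_+-h_+=\frac{c_h}{2J}.$$
Fix an integer $0\le t\le p$. Because $t\ge0$, we have $(Y_{k+1}-t)_+=(Y_k-t+\xi_{k+1})_+$. The sequence $(Y_k-t)_+$ starts at zero and equals $D-t$ at time $\tau$. Summing its expected increments,

(B1) $\quad \sum_i\mu(i)\,c_{t-i}=2J(d-t),\qquad0\le t\le p.$

Put $w_i=[\mu(i)+\mu(n-i)]/(2E\tau)$ for $0\le i\le n$. These weights sum to one. Applying (B1) at $t$ and at $n-t$ gives
$$(\Gamma_nw)_t=\frac{J(2d-n)}{E\tau},\qquad0\le t\le n.$$
Since $\Gamma_nw$ is a constant vector, $w$ solves (5), and the constant is $v_n$. **Q.E.D.**

Substituting these two values into (A2) gives the formula in (11).

### B-II. The Bounds in Theorem 2

Put $n=p-1$ and $Q=E\xi^2\,E\tau$. Let $O=D-n$ be the overshoot and $o=EO$, so that
$$\kappa_p=\frac{(n+2o)(n+2o-1)}Q.$$
Let $H_{k+1}=(-Y_k-\xi_{k+1})_+$ be the amount reflected at zero. Then
$$Y_{k+1}-H_{k+1}=Y_k+\xi_{k+1},\qquad Y_{k+1}^2+H_{k+1}^2=(Y_k+\xi_{k+1})^2.$$
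Summing over $k<\tau$ and taking expectations,

(B2) $\quad d=E\sum_{k=1}^\tau H_k,\qquad Q=ED^2+E\sum_{k=1}^\tau H_k^2.$

The constant two comes from the following comparison between the two boundaries.

**Lemma B2.** *Let $\delta=0$ if $n=0$ and $\delta=1$ if $n\ge1$. Then*
$$E\sum_{k=1}^\tau H_k^2\ \ge\ EO^2+\delta.$$

**Proof:** On $\{0,\dots,n\}$, define
$$f(i)=E(-i-\xi)_+^2-E(i+\xi-n)_+^2.$$
Then $E\sum_{k=1}^\tau H_k^2-EO^2=E\sum_{k<\tau}f(Y_k)$. The function $f$ is nonincreasing, and the symmetry of $\xi$ gives $f(n-i)=-f(i)$. If $n=0$, then $f=0$ and we are done.

Let $n\ge1$, and let $K$ be the transition operator of the chain $i\mapsto\min\{n,(i+\xi)_+\}$. This map is nondecreasing in $i$, so $K$ preserves nonincreasing functions. By the symmetry of $\xi$, it also preserves antisymmetry about $n/2$.

A run of $n$ negative steps sends every state to zero. The oscillation of $K^jf$ therefore decays geometrically in $j$. By antisymmetry, so does $\max_i|K^jf(i)|$. Hence $\Psi=\sum_{j\ge0}K^jf$ converges and solves $\Psi-K\Psi=f$.

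Started at zero and driven by the same steps, this chain coincides with $Y_k$ for $k<\tau$ and equals $n$ at time $\tau$. Summing the expected increments of $\Psi$ along it,
$$E\sum_{k<\tau}f(Y_k)=\Psi(0)-\Psi(n).$$
Every $K^jf$ is nonincreasing, and $|\xi|\ge1$. Therefore
$$\Psi(0)-\Psi(n)\ \ge\ f(0)-f(n)=E\left[\xi^2-(|\xi|-n)_+^2\right]\ \ge\ 1.\qquad\textbf{Q.E.D.}$$

By (B2), Lemma B2, and Jensen's inequality, $Q\ge Q_0=(n+o)^2+o^2+\delta$. Expanding the squares gives

(B3) $\quad \kappa_p\le\dfrac{(n+2o)(n+2o-1)}{Q_0}=2-\dfrac{n^2+n+2o+2\delta}{Q_0}<2.$

Now let $2\le s<\infty$, so that $o\le s$. If $n=0$, then $o=E|\xi|$, and (B3) reads $\kappa_1\le2-1/o\le2-1/s$. Equality requires $\pi_s=1$, and (14) shows that it then holds. If $n\ge1$, then $o\le s$ and $s\ge2$ give
$$s(n^2+n+2o+2)-Q_0\ \ge\ s(n^2-n+2)-n^2-1\ \ge\ (n-1)^2+2>0.$$
So (B3) gives $\kappa_p<2-1/s$. This proves (12).

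For (13), note that $p\le D\le p+s-1$ and $H_k\in\{0,\dots,s\}$. By (B2),
$$d(d+1)\le Q\le d(p+2s-1).$$
The numerator in (11) is at least $d(p+1)$, so $\kappa_p\ge(p+1)/(p+2s-1)\ge1-2(s-1)/p$. Each of the ratios $(2d-p)/d$ and $(2d-p+1)/(d+1)$ is at most $1+(s-1)/p$, which gives the upper bound. **Q.E.D.**

### B-III. Observations Missing at Random (Proposition 2)

If $\chi_p$ is the partial autocorrelation at lag $p$, the Durbin-Levinson recursion gives

(B4) $\quad \kappa_p=\kappa_{p-1}\,\dfrac{1+\chi_p}{1-\chi_p}.$

The gaps are i.i.d. geometric, so the strong law gives $\pi_\ell=(1-q)^2\ell q^{\ell-1}$. Writing $q^\ell/\ell=\int_0^qz^{\ell-1}dz$ in (9),
$$c_h=\int_0^qz^{|h|}\,d\zeta(z),\qquad d\zeta(z)=\frac{(1-q)^2}{q(1-z)^2}\,dz.$$

We use a standard reflection argument. Let $U_0,\dots,U_p$ have autocovariances $c$. By symmetry, the residual from projecting $U_0+U_p$ on $U_1,\dots,U_{p-1}$ has the form $L+L'+\beta U_{p/2}$. Here $L=\sum_{i<p/2}w_iU_i$ with $w_0=1$, $L'$ is its mirror image, and the last term is absent if $p$ is odd. Then
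$$\operatorname{var}(L+L'+\beta U_{p/2})-\operatorname{var}(L-L')=\int\Big(\beta+2\sum_{i<p/2}w_iz^{p/2-i}\Big)^2d\zeta(z)\ge0.$$
The residual variance of $U_0+U_p$ is thus at least that of $U_0-U_p$, which means that $\chi_p\ge0$. By (B4), $\kappa_p$ is nondecreasing.

Since $c_h\ge0$ and $\sum_hc_h=1$, equal weights in (5) give $v_p\le1/(p+1)$. By Lemma A1, $\sum_{n\le p}1/\kappa_n\ge p+1$ for all $p$. If some $\kappa_n$ exceeded one, monotonicity would make this fail for large $p$. **Q.E.D.**

### B-IV. Long Gaps and Long Lags

We use the following consequence of Baxter (1962, 1963). If $\sum_h|C_h|<\infty$ and $\sum_hC_hz^h>0$ on $|z|=1$, then $\bar\omega_m^2\to\sum_hC_h$. Moreover, the inverses of the Toeplitz matrices $\bar\Gamma_m$ of $C$ are bounded in the $\ell^1$ operator norm, uniformly in $m$.

Write a periodic calendar as $g$ times a reduced calendar whose gaps have greatest common divisor one. Let $C$ be the time-averaged autocovariances of $X_j=x_{gj}-x_{g(j-1)}$. Then (A3), and hence (6), holds with $g$ in place of $s$.

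We have $X=\Pi Z$, where $Z_j=y_{gj}-y_{g(j-1)}$ and $\Pi$ averages over the segments of the reduced calendar. The matrix $\Pi$ is symmetric and nonnegative, with unit row sums. The passage from the autocovariances of $Z$ to $C$ therefore preserves their sum, $g\omega^2$, and does not increase $\ell^1$ distances.

In the white noise case, $C=gC^0$, where $C^0$ is given by (9) for the reduced calendar. Thus
$$\sum_hC_h^0z^h=\sum_\ell J_\ell\,|1+z+\dots+z^{\ell-1}|^2>0\qquad(|z|=1),$$
since a zero would be a root of unity $z\ne1$ whose order divides every reduced gap.

**Proof of Proposition 3:** We may take the fixed calendar to be reduced. Let $\gamma_h$ be the autocovariances of $e_t$. Those of $Z$ are $\sum_{|h|<g}(g-|h|)\gamma_{ig+h}$. Their $\ell^1$ distance from the autocovariances of white noise with variance $g\omega^2$ is at most $2\sum_h\min(|h|,g)|\gamma_h|=o(g)$. Hence $C/(g\omega^2)\to C^0$ in $\ell^1$.

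By Baxter's bound for $C^0$ and a Neumann series, the inverse Toeplitz matrices of $C/(g\omega^2)$ converge to those of $C^0$ in operator norm, uniformly in $m$. With $\iota$ the first unit vector,
$$\frac1{\bar\omega_m^2}=\frac{(\mathbf 1'\bar\Gamma_m^{-1}\iota)^2}{\iota'\bar\Gamma_m^{-1}\iota}.$$
For $C^0$, both this quantity and its denominator are bounded away from zero and infinity. So the ratio of $\bar\omega_m^2/\omega^2$ to its white noise counterpart tends to one, uniformly in $m$. By Lemma A1, the same is true of $\bar v_m/\omega^2$, and hence of $\rho_m$ and $R_{m,r}$. Equation (6), together with $\kappa_0=C_0/(g^2\omega^2)$, completes the proof. **Q.E.D.**

**Lemma B3.** *Under the assumptions of Theorem 4, $\kappa_p\to1$.*

**Proof:** The covariance matrices of $e_t$ are at least a fixed positive multiple of the identity. Hence $\sum_hC_hz^h$ is at least a positive multiple of $\sum_hC_h^0z^h$ on $|z|=1$. Baxter's result gives $\bar\omega_m^2\to g\omega^2$. By Lemma A1, $\rho_m\to1$, and (6) gives $\omega_p^2\to\omega^2$. **Q.E.D.**

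### B-V. Other Interpolation Methods (Proposition 4)

(a) Let $\Pi$ average over segments. Measured growth is $\Pi\varepsilon+(I-\Pi)\eta$. Since $\Pi$ is an orthogonal projection, the covariance matrix is $\theta^2I+(1-\theta^2)\Pi$, whatever the correlation of $\varepsilon_t$ and $\eta_t$.

If $\theta\le1$, then $c$ has the form (9), with $\pi_\ell$ replaced by $(1-\theta^2)\pi_\ell+\theta^2\mathbf 1\{\ell=1\}$. The proof of Theorem 2 uses only this form, so $\kappa_p<2$ for $p\ge1$. Also, $\kappa_0=c_0\le1$.

If $\theta>1$, then $c_h\le0$ for $h\ne0$ and $\sum_hc_h=1$. Hence $\Gamma_p\ge I$, so $v_p\ge1/(p+1)$. Also, $\Gamma_p$ is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse has nonnegative entries. The filter $a=\sigma_p^2\Gamma_p^{-1}\iota$ is thus nonnegative, and $\chi_p=-a_p\le0$.

By (B4), $\kappa_p$ is nonincreasing, starting from $\kappa_0=c_0$. By Lemma A1, $\sum_{n\le p}1/\kappa_n\le p+1$ for all $p$. Therefore no $\kappa_n$ is below one.

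(b) The growth rates in each segment sum to the benchmark growth $X_j$, which has variance $s$. The Cauchy-Schwarz inequality gives $c_0\ge1/s$.

The second derivative $x''$ of the spline is piecewise linear. Its values $M_j$ at the benchmarks solve $(M_{j-1}+4M_j+M_{j+1})/6=(X_{j+1}-X_j)/s^2$. Its mean square over a segment is
$$\frac{E(M_0^2+M_0M_1+M_1^2)}3=\frac1{2\pi s^3}\int_{-\pi}^\pi\frac{6(1-\cos\vartheta)}{2+\cos\vartheta}\,d\vartheta=\frac{6(\sqrt3-1)}{s^3}<\frac{4.4}{s^3}.$$

Each $u_{t+1}-u_t$ is an average of $x''$ against a triangular kernel, and these kernels sum to one. Jensen's inequality gives $2(c_0-c_1)\le4.4/s^3$. Consequently
$$\kappa_1=c_0\left(\frac{2c_0}{c_0-c_1}-1\right)\ge\frac1s\left(\frac{4s^2}{4.4}-1\right)\ge0.9s-\frac1s.\qquad\textbf{Q.E.D.}$$

## Appendix C. Derivations for the Unit Root Tests

### C-I. The Regression Algebra

Sums run over $t=P+1,\dots,T$, where $P=p$ in Theorem 3. Put $\Gamma=\Gamma_P$ and $\|w\|^2=w'\Gamma w$, and pad shorter vectors with zeros.

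Let $\tilde x_t$ be $x_t$ minus the constant or line fitted to $x_P,\dots,x_{T-1}$. Let $\hat\beta$ be the slope of that line, which is zero if only a constant is fitted. Let $\hat\Gamma$ be $T^{-1}$ times the cross-product matrix of $(u_t,\dots,u_{t-P})$ after the deterministic terms are partialled out. Define
$$m_j=\frac1T\sum\tilde x_{t-1}u_{t-j},\qquad A_T=\frac{2m_0+c_0}{\omega^2},\qquad B_T=\frac{\sum\tilde x_{t-1}^2}{\omega^2T^2},$$
$$\delta_T=\big\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\big\|_{\rm op},\qquad E_T=\sum_{j<P}|m_{j+1}-m_j-c_j|.$$
Since $\sum\tilde x_{t-1}=0$ and $\tilde x_t-\tilde x_{t-1}=u_t-\hat\beta$, summation by parts gives

(C1) $\quad 2Tm_0=\tilde x_T^2-\tilde x_P^2-\sum(u_t-\hat\beta)^2,$

(C2) $\quad T(m_{j+1}-m_j)=\sum(u_t-\hat\beta)u_{t-j}+\tilde x_Pu_{P-j}-\tilde x_Tu_{T-j}.$

**Lemma C1.** *Let $P=o(T)$ and $\sum_h|c_h|<\infty$. Suppose that:*

*(i) $T^{-1/2}x_{\lfloor Tr\rfloor}\Rightarrow\omega W(r)$, and $T^{-1}\sum u_t^2\to c_0$ in probability;*

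*(ii) $\sqrt{P+1}\,(\delta_T+E_T)\to0$ in probability;*

*(iii) the $\kappa_p$, $p\le P$, are bounded away from zero and infinity; and*

*(iv) for a constant $k_0$ and all vectors $w$ and $f$,*
$$|w'f|\le k_0\sqrt{P+1}\,\|w\|\Big(|f_0|+\sum_{j<P}|f_{j+1}-f_j|\Big).$$

*Then $(A_T,B_T)\Rightarrow(A,B)$ and, uniformly in $p\le P$,*
$$\frac{T\hat b}{a(1)}=\frac{A_T-\kappa_p}{2B_T}+o_p(1),\qquad\frac{\hat\sigma^2}{\sigma_p^2}=1+o_p(1),\qquad t_p=\frac{A_T-\kappa_p}{2\sqrt{\kappa_pB_T}}+o_p(1).$$

**Proof:** The convergence of $(A_T,B_T)$ follows from (i) and (C1).

Write $m_j=\omega^2A_T/2+G(j)+r_j$. Then $r_0=0$ and $\sum_j|r_{j+1}-r_j|=E_T$. By (ii) and (iv), uniformly in $w$,

(C3) $\quad |w'r|\le o_p(1)\|w\|,\qquad|w'm|\le O_p(\sqrt{P+1})\|w\|.$

Let $\hat a$ be the order-$p$ filter that minimizes $\hat a'\hat\Gamma\hat a$, and put $h=\hat a-a$. Since $h_0=0$, the normal equations give $h'\hat\Gamma\hat a=0=h'\Gamma a$. Therefore
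$$(1-\delta_T)\|h\|^2\le h'\hat\Gamma h=-h'(\hat\Gamma-\Gamma)a\le\delta_T\|h\|\sigma_p.$$
Thus $\|h\|\le\sigma_p\delta_T/(1-\delta_T)$ when $\delta_T<1$. Also, $\hat a'\hat\Gamma\hat a/\sigma_p^2$ lies between $1-\delta_T$ and $1+\delta_T$.

By (C3), Lemma A1, and $\sigma_p=a(1)\omega\sqrt{\kappa_p}$,
$$\frac{\hat a'm}{\sigma_p}=\frac{a(1)(\omega^2A_T-\omega_p^2)}{2\sigma_p}+o_p(1)=\frac{\omega(A_T-\kappa_p)}{2\sqrt{\kappa_p}}+o_p(1).$$

Let $\Lambda$ be the maximum of $(w'm)^2/w'\hat\Gamma w$ over $w\ne0$ supported on $\{1,\dots,p\}$, with $\Lambda=0$ if $p=0$. By (C3), $\Lambda=O_p(P+1)=o_p(T)$. Apart from a negligible degrees-of-freedom correction, the partitioned regression formulas are
$$T\hat b=\frac{\hat a'm}{\omega^2B_T-\Lambda/T},\qquad\hat\sigma^2=\hat a'\hat\Gamma\hat a-\hat b\,\hat a'm,\qquad t_p=\frac{\hat a'm}{\hat\sigma\sqrt{\omega^2B_T-\Lambda/T}}.$$
Substitution gives the three claims. None of the error bounds depends on $p$. **Q.E.D.**

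### C-II. Fixed Lag Length (Theorem 3)

The invariance principle for (1) gives $T^{-1/2}y_{\lfloor Tr\rfloor}\Rightarrow\omega W(r)$ on bounded intervals (Phillips 1987, Phillips and Solo 1992).

On an admissible calendar, $t_j-t_{j-1}=o(t_j)$. Otherwise, arbitrarily long segments would infinitely often hold a fixed share of the dates, contradicting $\sum_\ell\pi_\ell=1$. Since $W$ is continuous, the linear interpolation of $y$ differs from $y$ by $o_p(\sqrt T)$, uniformly in $t\le T$. The same holds for $y^*$. Hence $T^{-1/2}x_{\lfloor Tr\rfloor}\Rightarrow\omega W(r)$.

Next we show that $T^{-1}\sum u_{t-i}u_{t-j}\to c_{i-j}$ in probability. The term $-(\nu/T)y_{t-1}$ in true growth has mean square $O(1/T)$, so we may take $\nu=0$. In case (ii), the claim is the ergodic theorem applied to whole periods of the calendar.

In case (i), set $u_t$ to zero on segments longer than $L$. The resulting products are finitely dependent and uniformly integrable, so they obey the weak law of large numbers. The average mean square of the omitted part is at most a constant times the share of those segments, whose limit vanishes as $L\to\infty$. This proves the claim.

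The invariance principle for $x$ implies that $\hat\beta$, $T^{-1}\sum u_{t-j}$, $T^{-2}\sum t\,u_{t-j}$, and $T^{-1/2}\max_t|u_t|$ tend to zero in probability. Hence $\delta_T\to0$ and, by (C2), $E_T\to0$. Conditions (iii) and (iv) are automatic for fixed $P$, so Lemma C1 applies. Finally, $\hat b\to0$ and $\hat a\to a$ give $\hat\Phi\to a(1)$ and $\hat\sigma^2/\hat\Phi^2\to\kappa_p\omega^2$. This proves (15). **Q.E.D.**

### C-III. Growing Lag Length (Theorem 4)

We verify the conditions of Lemma C1, taking $P\ge1$. Condition (i) holds as in C-II, and (iii) follows from Lemma B3.

The spectral density of $e_t$ is bounded away from zero and infinity. Every covariance matrix of linear functions of the $e_t$ therefore lies between fixed positive multiples of its white noise counterpart. In particular, (A1) holds up to a constant. Condition (iv) now follows from
$$w'f=S_Pf_P-\sum_{j<P}S_j(f_{j+1}-f_j).$$

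It remains to check (ii). For $\|w\|=1$, write the vector with entries $\sum_jw_ju_{t-j}$, $P<t\le T$, as $M_w\varepsilon$. The variances of these entries average to one over each period of the calendar, so they are uniformly bounded. In the white noise case, entries at least $P+s$ dates apart are uncorrelated. By the comparison just noted, uniformly in $w$,
$$\|M_w\|_{\rm op}^2=O(P),\qquad\|M_w\|_F^2=O(T),$$
where $\|\cdot\|_F$ is the Frobenius norm.

With four moments, $\operatorname{var}(\varepsilon'M\varepsilon)$ is at most a constant times $\|M\|_F^2$. For $\|w\|=\|\tilde w\|=1$, the sample moment $T^{-1}\varepsilon'M_w'M_{\tilde w}\varepsilon$ therefore has variance $O(P/T)$. Its mean is $w'\Gamma\tilde w+O(P/T)$.

Sum the squared errors over all pairs from a $\Gamma$-orthonormal basis. Before detrending, the error in the normalized moment matrix has Frobenius norm $O_p(\sqrt{P^3/T})$. Detrending subtracts a positive semidefinite matrix whose expected trace is at most $2T^{-1}\sum_w\|M_w\|_{\rm op}^2=O(P^2/T)$. Hence $\delta_T=O_p(\sqrt{P^3/T})$.

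The same moment bound gives $E|T^{-1}\sum u_tu_{t-j}-c_j|=O(\sqrt{P/T})$, uniformly in $j\le P$. We also have $E\hat\beta^2=O(1/T)$ and $E\tilde x_t^2=O(T)$ for $P\le t\le T$. The other terms in (C2), divided by $T$, thus have expected absolute value $O(T^{-1/2})$. Hence $E_T=O_p(\sqrt{P^3/T})$.

It follows that $\sqrt{P+1}\,(\delta_T+E_T)=O_p(P^2/\sqrt T)=o_p(1)$, and Lemma C1 gives the uniform approximation. If $\hat p\to\infty$ in probability, then $\kappa_{\hat p}\to1$ in probability, and $t_{\hat p}\Rightarrow(A-1)/(2\sqrt B)$. **Q.E.D.**
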